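# Worst-Case Limits of Triangle-Packing Certificates for Correlation Clustering on Complete Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional packing of bad triangles certifies how far a correlation clustering can be from optimal, and Lüderssen, Bercea and Neumann (2026) compute such packings at scale. We study how good these certificates can be on complete signed graphs, where the problem is also called cluster editing. For the agreement version, we show that the worst-case ratio certified for an optimal clustering is exactly $2/3$. For the disagreement version, we show that it lies between $2$ and $2.05$; the best previous upper bound was $2.4$. The instances that force $2/3$ and $2$ also defeat packings of bad cycles of any length. Our main technical contribution is the lower bound $\mathrm{OPT}/2.05$ on the value of the triangle LP. It comes from a deterministic polynomial-time rounding algorithm that pivots on pairs of vertices. We leave open whether $2.05$ can be replaced by $2$.

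## 1. Introduction

In correlation clustering (CC), introduced by Bansal et al. (2004), we partition a signed graph so that few edges disagree with the partition. Practical solvers are often heuristics. To assess them, Lüderssen et al. (2026) compare their output with a fractional packing of *bad triangles*, which are triangles with exactly one negative edge. They compute the packing by multiplicative weight updates (MWU) and obtain *instance-specific approximation ratios*.

A poor ratio may be caused by the clustering or by the certificate. On incomplete graphs, the certificate can fail entirely: a 4-cycle with one negative edge has no triangle but forces a disagreement. On complete graphs the answer is less clear. For their seven cluster editing instances, Lüderssen et al. report disagreement ratios between 2.04 and 2.47 with their own bounds and with the exact LP. Prior theory allows even an optimal clustering and an optimal packing to be a factor of 2.4 apart. This leads us to ask: *How far can ratios certified by triangle packings be improved on complete graphs?*

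**Our contributions.** We answer this question exactly for agreements and within 2.5% for disagreements. Let $\mathsf{LP}$ be the maximum value of a fractional packing of bad triangles, and let $m$ be the number of edges. We prove that every complete signed graph satisfies

$$\mathsf{LP}\ \ge\ \frac{\mathsf{OPT}_{\mathsf{DIS}}}{2.05}\qquad\text{and}\qquad \mathsf{OPT}_{\mathsf{AG}}\ \ge\ \frac23\,(m-\mathsf{LP}).$$

Random signs show that $2/3$ cannot be increased. The well-known star instance shows that $2.05$ cannot be decreased below $2$. Both examples remain valid when bad cycles of all lengths may be packed. Thus, on complete graphs, longer cycles do not improve the worst-case agreement certificate, and they improve the worst-case disagreement certificate by at most 2.5%.

The first inequality is our main result. Earlier roundings of this LP grow a cluster around one vertex and are analyzed on triples of vertices. We grow a cluster around two vertices and analyze 4-tuples. All inequalities in the analysis can be checked by hand.

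We also show that the MWU algorithm of Lüderssen et al. approaches $\mathsf{LP}$, although their theorem compares it only with integral packings. Our bounds therefore apply to its output, up to a factor of $1+\varepsilon$ and an additive constant.

**Related Work.** Ailon et al. (2008) proved $\mathsf{OPT}_{\mathsf{DIS}}\le 3\,\mathsf{LP}$ in their analysis of PIVOT, and Veldt (2022) used the same LP for fast lower bounds and rounding algorithms. The closest work is by Cao et al. (2024b). They proved $\mathsf{OPT}_{\mathsf{DIS}}\le 2.4\,\mathsf{LP}$ and showed that 2.4 is optimal within their triple-based framework. Adriaens and Tatti (2026) proved a factor of $3/2$ relative to *integral* triangle covers. For agreements, combining the factor 2.4 with $\mathsf{OPT}_{\mathsf{DIS}}\le m/2$ gives $12/19\approx0.63$, and we know of no better earlier bound.

The standard LP, which has all triangle inequalities, is a stronger relaxation. Its integrality gap is at least 2 (Charikar et al., 2005), and Chawla et al. (2015) rounded it within $2.06-\delta$ for a fixed $\delta<0.01$. Lange et al. (2018) compute lower bounds by packing cycles. Much stronger relaxations give approximation ratios well below 2 (Cao et al., 2024a; García-Soriano and Schohn, 2026), but these results do not bound the quality of triangle packings.

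We borrow the round-by-round charging of pivot algorithms from Ailon et al. (2008) and Chawla et al. (2015). Adding squares to an inequality between small subgraph counts is the method behind flag algebras (Razborov, 2007). Cao et al. (2024a) also used positive semidefiniteness in the analysis of a CC rounding.

## 2. Preliminaries

Throughout, $G=(V,E^+\cup E^-)$ is a complete signed graph with $n\ge2$ vertices and $m=\binom n2$ edges. We set $\sigma_e=1$ for $e\in E^+$ and $\sigma_e=-1$ for $e\in E^-$. We write $r_+=\max\{r,0\}$.

**Correlation Clustering.** A partition of $V$ disagrees with each positive edge between two clusters and each negative edge inside a cluster. We let $\mathsf{OPT}_{\mathsf{DIS}}$ be the minimum number of disagreements, and $\mathsf{OPT}_{\mathsf{AG}}=m-\mathsf{OPT}_{\mathsf{DIS}}$.

**Covers and Packings.** A *cover* is a vector $y\ge0$ on the edges with $\sum_{e\in T}y_e\ge1$ for every bad triangle $T$. A *packing* gives non-negative weights to bad triangles so that each edge receives total weight at most 1. By LP duality, the minimum value of a cover equals the maximum value $\mathsf{LP}$ of a packing.

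A *bad cycle* is a cycle with exactly one negative edge, and packings of bad cycles are defined in the same way. Every partition disagrees with some edge of each bad cycle.

**Certified Ratios.** A packing of value $\mathrm{LB}$ therefore certifies the ratio $\mathrm{ALG}/\mathrm{LB}$ for a clustering with $\mathrm{ALG}$ disagreements. It certifies the ratio $\mathrm{ALG}/(m-\mathrm{LB})$ for a clustering with $\mathrm{ALG}$ agreements. The best ratios that triangle packings can certify on $G$ are $\mathsf{OPT}_{\mathsf{DIS}}/\mathsf{LP}$ and $\mathsf{OPT}_{\mathsf{AG}}/(m-\mathsf{LP})$.

**Removable Sets.** Fix real edge weights $z$ and a set $U\subseteq V$ of unclustered vertices. For $S\subseteq U$, let $Z(S)$ be the total weight of the edges of $G[U]$ with at least one endpoint in $S$. Let $\sigma(S)$ be the sum of the signs of the edges inside $S$. We call a non-empty set $S$ *removable* if $Z(S)\le\sigma(S)_+$.

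**Lemma 1.** *Starting from $U=V$, suppose that we repeatedly delete a removable set $S$ until $U$ is empty. Output $S$ as one cluster if $\sigma(S)>0$, and as singletons otherwise. The resulting clustering has at most $|E^+|-\sum_e z_e$ disagreements.*

The proofs of all results in Sections 2 and 3 appear in Appendix A.

## 3. Lower Bounds on the Triangle LP

We give one bound for each version of CC and then apply them to the MWU algorithm.

### 3.1. Disagreements Through Pair Pivots

Given a cover $y$ and a parameter $\gamma$, we use the weights

$$z_e=1-\gamma y_e\quad(e\in E^+),\qquad z_e=-\gamma y_e\quad(e\in E^-). \tag{1}$$

Then $|E^+|-\sum_ez_e=\gamma\sum_ey_e$. By Lemma 1, it suffices to find a removable set in every round.

**The Rounding Algorithm.** Let $a_e=(z_e)_+\in[0,1]$, and set $a_{uu}=1$. For $u,v\in U$, possibly equal, let $S_{uv}$ contain each $p\in U$ independently with probability

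$$1-(1-a_{pu})(1-a_{pv}).$$

This set always contains $u$ and $v$.

---

**Algorithm 1** Rounding with Pair Pivots

1. Define $z$ by (1) with $\gamma=2.05$, and set $U\leftarrow V$.
2. **while** $U\ne\emptyset$ **do**
3. &emsp;**if** some $u\in U$ has $Z(\{u\})\le0$ **then** $S\leftarrow\{u\}$
4. &emsp;**else** find $u,v\in U$ and $X\in\{Z,\ Z-\sigma\}$ with $\mathbb E[X(S_{uv})]\le0$, and obtain $S$ by fixing the random choices one by one without increasing this expectation
5. &emsp;Output $S$ as in Lemma 1, and set $U\leftarrow U\setminus S$.

---

**Guarantees and Overview of the Analysis.** The following theorem is our main result.

**Theorem 2.** *Given a complete signed graph and a cover $y$, Algorithm 1 runs in polynomial time and returns a clustering with at most $2.05\sum_ey_e$ disagreements. In particular, $\mathsf{LP}\ge\mathsf{OPT}_{\mathsf{DIS}}/2.05$.*

The main step is to show that the algorithm never gets stuck.

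**Lemma 3.** *Let $U\neq\emptyset$ and suppose that $Z(\{u\})>0$ for all $u\in U$. Then there are $u,v\in U$ with $\mathbb E[Z(S_{uv})]\le0$ or $\mathbb E[Z(S_{uv})-\sigma(S_{uv})]\le0$.*

To prove the lemma, we assume that all candidates fail and add up the resulting inequalities with suitable weights. This gives a positive sum over 4-tuples of vertices.

The part of this sum that involves only the weights $a$ is at most minus a sum of squares. These squares pay for most negative edges that land inside a cluster. The remaining cost sits on paths with three edges whose endpoints are joined by a negative edge. The cover constraints force both chords of such a path to have negative weight, and products of the chord weights pay for the path.

**Comparison to Single Pivots.** Suppose that $\gamma$ is close to 2 and a positive edge has $y_e=1/2$. In a star, the edge has almost no budget to spare, so a pivot must rarely follow it. But if the edge closes a triangle with two positive edges of value 0, then not following it cuts an edge that has no budget at all. Rounding functions for a single pivot must compromise between these situations. A pair pivot reaches the third vertex of the triangle through the edges of value 0.

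### 3.2. Agreements Through Single Pivots

Theorem 2 alone gives an agreement ratio of about $0.661$. The exact value requires a second inequality, which is strongest when $\mathsf{LP}$ is close to $|E^+|/2$.

**Theorem 4.** *Every complete signed graph satisfies $\mathsf{OPT}_{\mathsf{DIS}}\le\mathsf{LP}+|E^+|/2$. Consequently, $\mathsf{OPT}_{\mathsf{AG}}\ge\frac23(m-\mathsf{LP})$.*

### 3.3. Consequences for MWU Certificates

Lüderssen et al. (2026) prove that their MWU algorithm nearly matches the best *integral* packing. Their oracle in fact supports a comparison with $\mathsf{LP}$.

**Proposition 5.** *Run the MWU algorithm of Lüderssen et al. from zero edge loads, as in their analysis, with accuracy parameter $\varepsilon/4$ for some $\varepsilon\in(0,1)$. It returns a packing of value $\mathrm{LB}\ge(\mathsf{LP}-3)/(1+\varepsilon)$. On complete signed graphs, it follows that $\mathsf{OPT}_{\mathsf{DIS}}\le2.05\,((1+\varepsilon)\mathrm{LB}+3)$.*

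Theorem 2 also helps to interpret their experiments. A packing within a factor of $1.05$ of $\mathsf{LP}$ certifies a ratio below $2.16$ for an optimal clustering. For $\varepsilon=0.05$, their Table 5 reports ratios above $2.26$ on five of the seven instances. Provided those runs reached their target accuracy, the five clusterings are provably suboptimal.

## 4. Instances That Limit Every Packing

We now show that the bounds of Section 3 leave little or no room for improvement.

**Theorem 6.** *There are two sequences of complete signed graphs with $n\to\infty$ such that every packing of bad cycles, of value $\mathrm{LB}$, satisfies*

1. *$\mathsf{OPT}_{\mathsf{DIS}}\ge(2-o(1))\,\mathrm{LB}$ on the first sequence, and*
2. *$\mathsf{OPT}_{\mathsf{AG}}\le(\frac23+o(1))\,(m-\mathrm{LB})$ on the second sequence.*

*Proof.* Every bad cycle has at least two positive edges, so $\mathrm{LB}\le|E^+|/2$.

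The first example is due to Charikar et al. (2005). Let $E^+$ be a spanning star. A cluster with the center and $j$ leaves has $\sigma=j-\binom j2\le1$, and every other cluster has $\sigma\le0$. Hence $\mathsf{OPT}_{\mathsf{DIS}}=n-2$, while $\mathrm{LB}\le(n-1)/2$.

For the second example, choose all signs independently and uniformly. The number of agreements of a fixed partition is binomial with mean $m/2$. By Hoeffding's inequality, it exceeds $m/2+\sqrt{mn\ln n}$ with probability at most $n^{-2n}$. There are at most $n^n$ partitions, so some signing has $\mathsf{OPT}_{\mathsf{AG}}\le(\frac12+o(1))m$. The one-cluster partition has $|E^+|$ agreements, so the same bound holds for $|E^+|$. Thus $m-\mathrm{LB}\ge(\frac34-o(1))m$. ∎

Together with Theorems 2 and 4, this gives the following.

**Corollary 7.** *Over all complete signed graphs (with $\mathsf{LP}>0$ in the second expression),*

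$$\inf\frac{\mathsf{OPT}_{\mathsf{AG}}}{m-\mathsf{LP}}=\frac23\qquad\text{and}\qquad 2\le\sup\frac{\mathsf{OPT}_{\mathsf{DIS}}}{\mathsf{LP}}\le2.05 .$$

*The same statements hold if $\mathsf{LP}$ is replaced by the maximum value of a packing of bad cycles.*

## 5. Conclusion

On complete graphs, we determined the worst-case quality of triangle-packing certificates exactly for agreements and up to 2.5% for disagreements. Substantially better worst-case certificates must pack structures other than cycles.

We did not determine the exact disagreement ratio, and we conjecture that it is 2. The constant $2.05$ is dictated by inequality (9) below. Our rounding takes polynomial time but not near-linear time, and a fast implementation would be interesting.

## A. Omitted Proofs

### A.1. Proof of Lemma 1

The clustering has $|E^+|-\sum_S\sigma(S)_+$ disagreements, where $S$ ranges over the deleted sets. Each edge contributes to $Z(S)$ in exactly one round. Hence $\sum_S\sigma(S)_+\ge\sum_SZ(S)=\sum_ez_e$. ∎

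### A.2. Proof of Theorem 2

The expectations in Algorithm 1 are explicit multilinear polynomials of degree two in the inclusion probabilities. They can therefore be evaluated, and the random choices fixed, in polynomial time. By Lemma 3, each round finds a non-empty set $S$ with $Z(S)\le0$ or $Z(S)\le\sigma(S)$. Such a set is removable, so the theorem follows from Lemma 1 and (1). It remains to prove Lemma 3.

#### A.2.1. Proof of Lemma 3

We give every vertex a positive loop with $z_{uu}=\sigma_{uu}=1$. All sums run over ordered tuples of vertices of $U$, with repetitions allowed. Write $z=a-c$ with $c=(-z)_+$. Let $N_{pq}=1$ if $pq$ is negative and $N_{pq}=0$ otherwise. Note that $a_{pq}>0$ implies that $pq$ is positive.

Set $s=0.05$, so that $\gamma=2+s$. The cover constraints say that

$$z_{pu}+z_{uq}\le c_{pq}-s\qquad\text{whenever $pu,uq$ are positive and $pq$ is negative.} \tag{2}$$

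In this situation $p,u,q$ are automatically distinct.

For a tuple $(p,q;u,v)$, we abbreviate

$$\alpha=a_{pu},\quad\alpha'=a_{pv},\quad\beta=a_{qu},\quad\beta'=a_{qv},$$
$$f=\alpha+\alpha'-\alpha\alpha',\qquad g=\beta+\beta'-\beta\beta',\qquad\eta=f+g-fg .$$

Here $f$ and $g$ are the probabilities that $p$ and $q$ belong to $S_{uv}$. Since $\eta=1-(1-\alpha)(1-\alpha')(1-\beta)(1-\beta')$, it does not change when the pairs $pq$ and $uv$ are exchanged.

Suppose that the lemma fails. Then

$$\sum_vz_{uv}\ge0\ \ \forall u,\qquad\sum_{u,v}z_{uv}\,\eta\ge0\ \ \forall p,q,\qquad\sum_{p,q}\big(z_{pq}\,\eta-\sigma_{pq}fg\big)>0\ \ \forall u,v. \tag{3}$$

Indeed, the off-diagonal terms sum to $Z(\{u\})$, to $2\,\mathbb E[Z(S_{pq})]$, and to $2\,\mathbb E[Z(S_{uv})-\sigma(S_{uv})]$, respectively. The diagonal terms are $1$, $\eta$ and $2f-2f^2$, which are non-negative.

**Combining the Inequalities.** For a negative edge $pq$, define

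$$\omega(p,q;v)=\tfrac13\,N_{pv}\,a_{qv}\,(c_{pq}-c_{pv})_+ .$$

For arbitrary $p,q$, define

$$D_{pq}(u,v)=\begin{cases}c_{pq}\,\eta&\text{if $pq$ is positive,}\\ \omega(p,q;u)+\omega(q,p;u)+\omega(p,q;v)+\omega(q,p;v)&\text{if $pq$ is negative.}\end{cases}$$

This quantity is non-negative and is symmetric in $p,q$ and in $u,v$. The first two inequalities in (3) give $\sum_{u,v}z_{uv}D_{pq}(u,v)\ge0$ for all $p,q$.

Multiply the third inequality in (3) by $a_{uv}$ and add everything up. The sum is strictly positive because $a_{uu}=1$. Using $z=a-c$ and $\sigma=1-2N$, we obtain

$$0<\sum a_{uv}(a_{pq}\eta-fg)+\sum N_{pq}\,a_{uv}\big(2fg-c_{pq}\eta+D_{pq}(u,v)\big)-\sum c_{uv}D_{pq}(u,v). \tag{4}$$

Positive pairs $pq$ do not appear in the middle sum, since $-c_{pq}\eta$ and $D_{pq}(u,v)$ cancel for them.

**The Squares.** For a negative edge $pq$, define $\ell(p,v,q)\ge0$ by

$$\ell(p,v,q)^2=\begin{cases}\frac12\min\{c_{pq},c_{pv}\}&\text{if $pv$ is negative,}\\[2pt] \frac13\min\{(2c_{pq}-a_{pv})_+,\,1\}&\text{if $pv$ is positive.}\end{cases}$$

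Also define

$$J(p,q;u,v)=a_{qv}(1-a_{pv})\,\ell(p,v,q)\,\big(\ell(p,v,q)N_{pu}-a_{pu}\big).$$

**Claim 8.** *The first sum in (4) is at most $4\sum N_{pq}\,a_{uv}\,J(p,q;u,v)$.*

*Proof.* For a graph on four vertices, consider the sum over all 4-tuples of the product of $a$ over its edges. Denote these sums by $\mathrm{Path}$, $\mathrm{Star}$, $\mathrm{Paw}$ (a triangle with a pendant edge), $\mathrm{Cycle}$, $\mathrm{Diamond}$ ($K_4$ minus an edge) and $\mathrm{Clique}$. Expanding the products gives

$$\begin{aligned}
\textstyle\sum a_{uv}a_{pq}\eta&=4\,\mathrm{Path}-4\,\mathrm{Paw}-2\,\mathrm{Cycle}+4\,\mathrm{Diamond}-\mathrm{Clique},\\
\textstyle\sum a_{uv}fg&=2\,\mathrm{Star}+2\,\mathrm{Path}-4\,\mathrm{Paw}+\mathrm{Diamond}.
\end{aligned}$$

Their difference equals

$$-\sum_{u,v}a_{uv}\Big(\sum_p(a_{pu}-a_{pv})\Big)^2-\sum(1-a_{pq})(2-a_{uv})\,\alpha\alpha'\beta\beta' .$$

Drop the first term and use $2-a_{uv}\ge1$. After renaming the vertices, the difference is at most $-\sum_{p,v}(1-a_{pv})k_{pv}^2$, where $k_{pv}=\sum_ua_{pu}a_{uv}$.

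Let $Y_{pv}=\sum_qN_{pq}a_{qv}\ell(p,v,q)$. Then $-k_{pv}^2\le4Y_{pv}^2-4k_{pv}Y_{pv}$. By the AM–GM inequality,

$$Y_{pv}^2\le\sum_{q,u}N_{pq}N_{pu}\,a_{qv}a_{uv}\,\ell(p,v,q)^2 .$$

Substituting proves the claim. ∎

Let $K(p,q;u,v)=J(p,q;u,v)+\omega(p,q;v)$. For a negative edge $pq$ with $t=c_{pq}$, put

$$\Phi=(2+t)fg-t(f+g)+K(p,q;u,v)+K(p,q;v,u)+K(q,p;u,v)+K(q,p;v,u).$$

By Claim 8 and symmetry, (4) implies

$$\sum c_{uv}D_{pq}(u,v)<\sum N_{pq}\,a_{uv}\,\Phi . \tag{5}$$

**The Paths.** Call $(p,u,v,q)$ a *path* if $pq$ is negative and $a_{pu},a_{uv},a_{vq}>0$. Its *chords* are $pv$ and $uq$. For a path, define

$$R(p,u,v,q)=c_{uq}D_{pv}(u,q)+c_{pv}D_{uq}(p,v),$$

and let $R=0$ for all other tuples.

**Claim 9.** *If $pq$ is negative and $a_{uv}>0$, then*

$$a_{uv}\Phi\le R(p,u,v,q)+R(p,v,u,q). \tag{6}$$

We prove this claim in Section A.2.2.

**Putting Everything Together.** Reversing a path exchanges the two terms of $R$. Summing (6) therefore gives

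$$\sum N_{pq}\,a_{uv}\,\Phi\le4\sum_{\text{paths }(p,u,v,q)}c_{uq}D_{pv}(u,q). \tag{7}$$

The summand on the right is invariant under $p\leftrightarrow v$ and under $u\leftrightarrow q$. In a path, $pq$ is the only negative pair among $pu,pq,vu,vq$. So at most one of the four tuples obtained by these exchanges is a path. Hence

$$4\sum_{\text{paths }(p,u,v,q)}c_{uq}D_{pv}(u,q)\le\sum_{p,u,v,q}c_{uq}D_{pv}(u,q). \tag{8}$$

The right side of (8) is the left side of (5). Thus (7) and (8) contradict (5), which proves Lemma 3. ∎

#### A.2.2. Proof of Claim 9

We first record two inequalities. Let $\mu(t)=\min\{1,\sqrt{2.3\,t}\}$. Then

$$(2-\mu(t))(t-s)\le t\qquad\text{for all }t\ge0. \tag{9}$$

This is clear if $\mu(t)=1$. Otherwise $t=\mu^2/2.3$, and (9) is equivalent to $\mu^3-\mu^2-0.115\mu+0.23\ge0$. This polynomial equals

$$(\mu-0.72)^2(\mu+0.44)+0.0002\mu+0.001904 .$$

Next, for $\alpha,\beta\in[0,1]$ with $\alpha+\beta\le t$, we have

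$$(2+t)\alpha\beta-t(\alpha+\beta)+\tfrac13\alpha(1-\beta)(2t-\beta)+\tfrac13\beta(1-\alpha)(2t-\alpha)\le0. \tag{10}$$

Indeed, three times the left side is $4\alpha\beta-t(\alpha+\beta)+\alpha\beta(\alpha+\beta-t)$. Note that the last two terms in (10) are non-negative.

Now fix the tuple, and write $t=c_{pq}$, $r=t-s$ and $w=a_{uv}\in(0,1]$. Both sides of (6) are invariant under $p\leftrightarrow q$ and under $u\leftrightarrow v$. We call $u$ *shared* if $\alpha,\beta>0$, in which case (2) gives $\alpha+\beta\le r$. We use the same term for $v$ if $\alpha',\beta'>0$. In Cases 1–3 we show that $\Phi\le0$.

**Case 1: $fg=0$.** By symmetry, assume $\beta=\beta'=0$. Then

$$\Phi=-tf+\alpha\Big[\ell(q,u,p)^2N_{qv}+\tfrac13N_{qu}(t-c_{qu})_+\Big]+\alpha'\Big[\ell(q,v,p)^2N_{qu}+\tfrac13N_{qv}(t-c_{qv})_+\Big].$$

If both $qu$ and $qv$ are negative, each bracket is at most $t/2$. If exactly one is negative, one bracket is at most $2t/3$ and the other is at most $t/3$. Otherwise both vanish. Since $\alpha,\alpha'\le f$, we get $\Phi\le0$.

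**Case 2: $\alpha>0$, $\alpha'=0$, $qu$ is positive, and $\alpha+\beta\le r$.** Up to symmetry, this includes all tuples in which exactly one of $u,v$ is shared. If $\beta'=0$, then $\Phi$ is at most the left side of (10). So assume $\beta'>0$.

Let $A=\alpha+s$ and $A^*=\min\{A,\frac12\}$. Then $t\ge A+\beta$. If $pv$ is negative, (2) also gives $c_{pv}\ge A$. Therefore

$$\ell(p,v,q)\ge\ell_1:=\sqrt{A^*/2},\qquad\ell(q,u,p)\ge\ell_2:=\sqrt{2A^*/3}.$$

Note that $\ell_1+\ell_2\ge1.52\sqrt{A^*}\ge\mu(A)$ and $\ell_2<2/3$. We obtain

$$\Phi\le(2+t)\alpha g-t(\alpha+g)+\beta(1-\alpha)\ell(p,u,q)^2+\beta'\Big[\tfrac13(t-A)-\alpha\ell_1-\alpha(1-\beta)\ell_2\Big].$$

The right side is affine in $\beta'$. At $\beta'=0$, it is non-positive by (10). At $\beta'=1$, we use $\ell(p,u,q)^2\le\frac13$ to bound it by

$$\big[\alpha-s-\alpha\mu(A)\big]+\Big[\beta\big(\tfrac13(1-\alpha)+\alpha\ell_2\big)-\tfrac23(t-A)\Big].$$

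The first bracket is non-positive by (9) applied to $A$. The second is non-positive because $\beta\le t-A$.

**Case 3: $u$ and $v$ are both shared.** All four $\omega$-terms vanish. Let $\lambda=\min\{t,1\}$. Each of the four values of $\ell$ is at least $\sqrt{\lambda/3}\ge\lambda/2$. Hence $\Phi\le F$, where

$$F=(2+t)fg-t(f+g)-\lambda M,\qquad M=\tfrac12\big[\alpha\beta'(2-\alpha'-\beta)+\alpha'\beta(2-\alpha-\beta')\big]\ge0 .$$

We show that $F\le0$ for all $\alpha,\beta,\alpha',\beta'\in[0,1]$ with $\alpha+\beta\le t$ and $\alpha'+\beta'\le t$. If $t\ge2$, this follows from $(2+t)fg\le2tfg\le t(f+g)$. So let $t<2$.

The function $F$ is affine in each variable. It therefore has a maximizer at which each of the pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ either sums to $t$, or lies in $\{0,1\}^2$ and sums to less than $t$. If $(\alpha',\beta')=(0,0)$, then $F\le0$ by (10). If $(\alpha',\beta')=(0,1)$ and $t>1$, then $F=\alpha+\alpha\beta/2-t\le0$. By symmetry, it remains to treat $\alpha+\beta=\alpha'+\beta'=t$.

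Put $\Delta=\alpha\alpha'+\beta\beta'$ and $h=f+g=2t-\Delta$. Then $\Delta-\alpha\beta-\alpha'\beta'=(\alpha-\beta')^2\ge0$, and so

$$fg-M=(\alpha\beta+\alpha'\beta')\Big(1-\frac t2\Big)+\alpha\beta\alpha'\beta'\le\Delta\Big(1-\frac t2\Big)+\frac{\Delta^2}4=\frac{h^2}4-E,$$

where $E=(2+t)h/2-2t$. Also, $fg\le h^2/4$. If $E\le0$, then $F\le(2+t)h^2/4-th=hE/2\le0$. If $E>0$, then

$$F=(2+t-\lambda)fg-th+\lambda(fg-M)\le(h/2-\lambda)E\le0,$$

because $h/2\le\min\{t,1\}=\lambda$.

**Case 4: $fg>0$ and neither $u$ nor $v$ is shared.** By symmetry, $\alpha,\beta'>0$ and $\beta=\alpha'=0$. Thus $(p,u,v,q)$ is a path, and we show that $w\Phi\le R:=R(p,u,v,q)$.

Let $t'=\min\{t,c_{pv}\}$ if $pv$ is negative, and $t'=t$ otherwise. Define $t''$ in the same way from $qu$. With $L=\ell(p,v,q)+\ell(q,u,p)$, we have

$$\Phi=(2+t-L)\alpha\beta'-t(\alpha+\beta')+\tfrac13\beta'(t-t')+\tfrac13\alpha(t-t''). \tag{11}$$

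In particular,

$$\Phi\le\beta'\big((2-L)\alpha-t\big)\qquad\text{if }t'=t''=t. \tag{12}$$

If $qu$ is positive and $\alpha\le r$, then Case 2 applies. By symmetry, it also applies if $pv$ is positive and $\beta'\le r$. Three subcases remain.

*Case 4a: both chords are positive, and $\alpha,\beta'>r$.* By (2), $c_{qu}\ge\alpha-r$ and $c_{pv}\ge\beta'-r$. The factor $\eta$ in $D_{pv}(u,q)$ and $D_{uq}(p,v)$ is at least $w$. Hence $R\ge2w(\alpha-r)(\beta'-r)$, and it suffices to show

$$\Phi\le2(\alpha-r)(\beta'-r).$$

Here $L=\frac2{\sqrt3}\sqrt{\min\{2t,1\}}\ge\mu(t)$. If $r\le0$, the desired bound follows from (12).

Otherwise $0<r<1$. Both sides are affine in each of $\alpha$ and $\beta'$, so we check the corners of $[r,1]^2$. If $\alpha=r$, then $\Phi\le0$ by (12) and (9), and the same holds if $\beta'=r$. At $\alpha=\beta'=1$, we need $2-t-L\le2(1-r)^2$. This follows from $t\ge r$ and

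$$3r-2r^2\le\min\{\sqrt{2r},\,9/8\}\le L .$$

*Case 4b: exactly one chord is negative.* By symmetry, $pv$ is negative, $qu$ is positive, and $e:=\alpha-r>0$. By (2), $c_{qu}\ge e$ and $c_{pv}\ge t+e+w$. Thus $t'=t''=t$ and $L\ge\mu:=\mu(t)$. Moreover,

$$D_{pv}(u,q)\ge\omega(p,v;q)\ge\tfrac13\beta'(e+w),\qquad D_{uq}(p,v)\ge e\beta' .$$

Since $w\le1$, we obtain

$$R\ge e\beta'\big(t+\tfrac43(e+w)\big)\ge w\,e\beta'\big(t+\tfrac43+\tfrac43e\big).$$

By (12), it now suffices to show

$$\big[(2-\mu)r-t\big]+\big[e(\tfrac23-\mu-t)-\tfrac43e^2\big]\le0 .$$

If $\mu+t\ge\frac23$, this follows from (9). Otherwise $t=\mu^2/2.3$ and $\mu<0.55$. The first bracket then satisfies

$$t(1-\mu)-s(2-\mu)\le0.16\mu-0.1 .$$

The second bracket is at most

$$\tfrac3{16}\big(\tfrac23-\mu\big)^2\le\tfrac1{12}-0.146\mu .$$

Their sum is at most $0.014\mu-\frac1{60}<0$.

*Case 4c: both chords are negative.* By symmetry, assume $\alpha\le\beta'$. Put $A_1=\alpha+s$ and $A_2=\beta'+s$. By (2), $c_{pv}\ge A_1+w$ and $c_{qu}\ge A_2+w$. Therefore

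$$3R\ge\beta'(A_2+w)(A_1+w-t)_++\alpha(A_1+w)(A_2+w-t)_+ . \tag{13}$$

In this subcase, $L=\sqrt{t'/2}+\sqrt{t''/2}$. We will use that $\sqrt{x/2}\ge x/2$ for $0\le x\le2$.

First suppose that $t\le A_1$. Then $t'=t''=t$ and $\Phi\le2\alpha\beta'-t(\alpha+\beta')$. For $x,x'\ge0$, we have

$$(x+w)(x'+w)\ge w\big(x+x'+2\min\{x,x'\}\big).$$

Apply this to both terms of (13). In each case, $x+x'=A_1+A_2-t$ and $\min\{x,x'\}\ge A_1-t$. Thus

$$\frac Rw\ge(\alpha+\beta')\Big(\frac{A_2+3A_1}3-t\Big)\ge2\alpha\beta'-t(\alpha+\beta'),$$

where the last step uses $(\alpha+\beta')(\beta'+3\alpha)-6\alpha\beta'=(\beta'-\alpha)^2+2\alpha^2\ge0$.

Now suppose that $t>A_1$. Then $t'\ge A_1$ and $t''\ge\min\{t,A_2\}$. Expression (11) decreases in $t'$ and $t''$. So $\Phi\le\Psi(t)$, where $\Psi(t)$ is (11) evaluated at $t'=A_1$ and $t''=\min\{t,A_2\}$. By (12) and (9),

$$\Psi(A_1)\le\alpha\beta'\big(\mu(A_1)-\sqrt{2A_1}\big)\le\tfrac13\alpha\beta' .$$

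Using $L\ge(A_1+A_2)/2$ at $t=A_2$, we also get

$$\Psi(A_2)\le\beta'(\beta'-\alpha)\big(-1+\tfrac\alpha2+\tfrac13\big)\le0 .$$

On $[A_1,A_2]$, the function $\Psi$ is convex, and (13) gives $R/w\ge\frac13\alpha(A_1+A_2-t)$. This affine function dominates $\Psi$ at both endpoints, and hence on the whole interval. For $t\ge A_2$, the slope of $\Psi$ is $\alpha\beta'-\frac23(\alpha+\beta')\le0$, so $\Psi(t)\le0$.

This proves Claim 9 and completes the proof of Theorem 2. ∎

### A.3. Proof of Theorem 4

Let $y\le1$ be an optimal cover, and define $z$ by (1) with $\gamma=2$. Put $a_e=(z_e)_+$ on positive edges and $t_e=-z_e\in[0,2]$ on negative edges. We apply Lemma 1 to the weights $z/2$. It yields

$$\mathsf{OPT}_{\mathsf{DIS}}\le|E^+|-\tfrac12\big(|E^+|-2\,\mathsf{LP}\big)=\mathsf{LP}+\tfrac12|E^+|,$$

provided that every non-empty $U$ contains a removable set.

For a pivot $v\in U$, let $S_v$ contain $v$ and, independently, each other $p\in U$ with probability $\pi_{vp}$. Here $\pi_e=a_e$ on positive edges and $\pi_e=t_e/3$ on negative edges. With $Z$ defined by the weights $z/2$, it suffices to prove

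$$\sum_{v\in U}\mathbb E\big[Z(S_v)-\sigma(S_v)\big]\le0 .$$

An edge $e$ at the pivot contributes $z_e/2-\sigma_e\pi_e\le0$. Any other edge $e$, whose endpoints are included with probabilities $\pi$ and $\pi'$, contributes

$$\tfrac12z_e(\pi+\pi'-\pi\pi')-\sigma_e\pi\pi' .$$

We group these terms by triangles and use $z_e\le a_e$ on positive edges.

- *Three positive edges.* The three terms sum to at most $-\frac32a_1a_2a_3\le0$.
- *Two positive edges and one negative edge.* The sum is at most $a_1a_2(2+t/6)-\frac23t(a_1+a_2)$. This is non-positive if $a_1a_2=0$. Otherwise the cover constraint gives $a_1+a_2\le t$. Then $a_1a_2\le t(a_1+a_2)/4$, and $(2+t/6)/4\le7/12<2/3$.
- *One positive edge and two negative edges.* The sum is at most $\frac32a(\pi_1+\pi_2)-\frac12a(t_1+t_2)=0$.
- *Three negative edges.* The term of the third edge is at most $\pi_1\pi_2-\frac34\pi_3(\pi_1+\pi_2)$, and similarly for the other two. The sum is at most $-\frac12(\pi_1\pi_2+\pi_1\pi_3+\pi_2\pi_3)\le0$.

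This proves the first inequality. The one-cluster partition shows that $\mathsf{OPT}_{\mathsf{DIS}}\le|E^-|$. Adding twice the first inequality gives $3\,\mathsf{OPT}_{\mathsf{DIS}}\le2\,\mathsf{LP}+m$. This is equivalent to $3\,\mathsf{OPT}_{\mathsf{AG}}\ge2(m-\mathsf{LP})$. ∎

### A.4. Proof of Proposition 5

The oracle of Lüderssen et al. (2026) receives positive edge weights with total $W$. The cost of a triangle is the sum of its edge weights. The oracle scans the bad triangles by increasing cost and greedily selects edge-disjoint ones, as long as their total cost is at most $W/3$. Each selected triangle receives value 3.

Their Claim 8 and its proof show the following. With accuracy parameter $\varepsilon/4$ and zero initial loads, the sum of the answers from all $k=O(\varepsilon^{-2}\log m)$ oracle calls puts load at most $(1+\varepsilon)k$ on each edge. The algorithm divides this sum by the maximum load. It therefore suffices to show that each call selects at least $\lfloor\mathsf{LP}/3\rfloor$ triangles.

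Fix an optimal packing. For $\theta\in(0,\mathsf{LP}]$, let $\kappa(\theta)$ be the least value such that the triangles of cost at most $\kappa(\theta)$ have packing weight at least $\theta$. Then $\int_0^{\mathsf{LP}}\kappa(\theta)\,d\theta$ is the total cost of the packing, which is at most $W$.

Let $T_1,T_2,\dots$ be the greedy sequence without the cost limit. The triangles that share an edge with one of $T_1,\dots,T_{i-1}$ have packing weight at most $3(i-1)$. Thus, for $i\le\mathsf{LP}/3$, the triangle $T_i$ exists and costs at most $\kappa(\theta)$ for every $\theta\in(3i-3,3i]$. Integrating shows that the first $\lfloor\mathsf{LP}/3\rfloor$ triangles cost at most $W/3$ in total, so the oracle selects all of them.

Each answer therefore has value at least $\mathsf{LP}-3$, which gives the bound on $\mathrm{LB}$. The last statement of the proposition follows from Theorem 2. ∎
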